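# On the Price of Linear Representations in Next Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models often encode concepts as directions. Jiang, Rajendran, Ravikumar, Aragam and Veitch account for this with a latent variable model in which a context reveals some of $m$ binary concepts and the next token determines all of them. We ask what a linear encoding costs in dimension. Suppose each concept is hidden from the context with probability $q$. We prove that prediction takes $\frac{2q}{1+q}m$ dimensions, for every concept distribution with bounded conditional odds. For independent concepts of frequency $\rho$, a linear unembedding takes $\frac{2(1-q)^2}{1+q}\rho(1-\rho)m$ more, and linearity in both embedding and unembedding takes all $m$. For fair concepts and fair masks, the three thresholds are $2m/3$, $3m/4$ and $m$. Each is sharp: the excess cross-entropy can be exponentially small above it, and is of order $m$ below it, whatever the weights. The main tool is an error-tolerant version of the Upper Bound Theorem for polytopes.

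## 1 Introduction

Much of interpretability research assumes that changing one concept moves a representation in a fixed direction [MYZ13, Elh+22, PCV24]. Jiang et al. [Jia+24] introduced the *latent conditional model* to explain this. They showed that log-odds matching, and gradient descent on a subproblem of the loss, both lead to such directions. By default their simulations use one dimension per concept. They note that real models have fewer, and report that steering vectors stay fairly well aligned when the dimension is lowered.

This raises a question about the objective itself. **When dimensions are scarce, does a linear representation predict as well as the best representation of the same size?**

We show that it does not, and we compute the gap. Let $q$ be the probability that a context hides a concept, and let $\rho$ be the probability that a concept is on. The number of dimensions needed per concept is as follows.

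| Representation | Threshold | $q=\rho=\frac12$ | $q=0.01,\ \rho=\frac12$ | $q=\rho=0.01$ |
|---|---|---|---|---|
| Arbitrary | $\frac{2q}{1+q}$ | $2/3$ | $0.020$ | $0.020$ |
| Linear unembedding | $\frac{2q+2(1-q)^2\rho(1-\rho)}{1+q}$ | $3/4$ | $0.505$ | $0.039$ |
| Linear in both spaces | $1$ | $1$ | $1$ | $1$ |

Two consequences stand out. First, between the first two thresholds the task can be solved almost perfectly, but every solution encodes a positive fraction of the concepts nonlinearly. A training procedure that returns linear representations there loses a constant number of nats per concept. Second, the matched representations of [Jia+24] allow no compression in this model.

The paper proceeds in three steps.

1. Section 2 recalls the model and defines dimension thresholds.
2. Section 3 finds the threshold for arbitrary representations. The construction comes from neighborly cubical polytopes [JZ00]. The matching lower bound on the loss is the main technical result.
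3. Section 4 finds the two linear thresholds and bounds how many concepts an accurate model can encode linearly.

## 2 Problem setting

### 2.1 Latent conditional model

**Concepts and tokens.** As in [Jia+24], a token is identified with its concept vector $C\in\mathcal C=\{0,1\}^m$, which has law $p$. Write $c^{\oplus i}$ for $c$ with coordinate $i$ flipped. We call $p$ *$\kappa$-regular* if $p(c^{\oplus i})\le\kappa\,p(c)$ for all $c$ and $i$. Markov random fields with bounded degree and bounded log-potentials are regular, with $\kappa$ independent of $m$.

**Contexts.** A context is an element $d\in\mathcal D=\{\diamond,0,1\}^m$, where $\diamond$ marks an unknown concept. We also regard $d$ as the subcube of tokens that agree with it. The simulations in [Jia+24] produce contexts by random masking. Accordingly, the random context $D$ is obtained from $C$ by replacing each coordinate with $\diamond$ independently with probability $q\in(0,1)$.

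**Notation.**

- $K(d)=\{i:d_i=\diamond\}$ is the set of unknown concepts.
- $p(d)$ is the mass of the subcube $d$.
- $d_{(i\to t)}$ is $d$ with coordinate $i$ set to $t$.
- $\mathsf H(A,B)=2AB/(A+B)$ is the harmonic mean.

### 2.2 Next token prediction

A *model of dimension $r$* consists of an embedding $f:\mathcal D\to\mathbb R^r$ and an unembedding $g:\mathcal C\to\mathbb R^r$. Both are arbitrary lookup tables, so our lower bounds apply to every architecture with a softmax output. The prediction, its excess loss on a context, and its excess cross-entropy are

$$\hat p(c\mid d)\propto e^{f(d)^Tg(c)},\qquad \eta(d)=\mathrm{KL}\big(p(\cdot\mid d)\,\|\,\hat p(\cdot\mid d)\big),\qquad \mathcal E=\mathbb E\,\eta(D).$$

**Definition 1** (Linear representation [Jia+24]). Concept $i$ is *linear in the unembedding space* if all steering vectors $g(c_{(i\to1)})-g(c_{(i\to0)})$ are positive multiples of one unit vector $u_i$. It is *linear in the embedding space* if all vectors $f(d_{(i\to1)})-f(d_{(i\to0)})$ are positive multiples of one unit vector $v_i$. It is *matched* if both hold with $u_i=v_i$.

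**Definition 2** (Threshold). A class of models has *threshold* $\theta$ if for each $\gamma>0$ there is $\alpha>0$ such that, for all large $m$:

- if $r\ge(\theta+\gamma)m$, some model of dimension $r$ in the class has $\mathcal E\le e^{-\alpha m}$;
- if $r\le(\theta-\gamma)m$, every model of dimension $r$ in the class has $\mathcal E\ge\alpha m$.

The uniform prediction has $\mathcal E\le m\ln2$, so a loss of order $m$ is within a constant factor of learning nothing.

## 3 Arbitrary representations

**Theorem 3** (Dimension needed for prediction). *Fix $q\in(0,1)$ and $\kappa\ge1$. Uniformly over $\kappa$-regular distributions, the class of all models has threshold*

$$\theta_{\rm all}=\mathsf H(1,q)=\frac{2q}{1+q}.$$

*Below the threshold almost every context fails: $\Pr[\eta(D)\le\alpha m]\le e^{-\alpha m}$.*

The dimension is thus the harmonic mean of the number of concepts and the number of unknown concepts. The dependence graph of the concepts plays no role.

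### 3.1 Upper bound from deformed cubes

A context can be predicted arbitrarily well if some linear functional of $g(c)$ is maximized exactly on its subcube. One scales that functional up, and one extra coordinate $\ln p(c)$ supplies the probabilities inside the subcube. We therefore want most subcubes to be faces of the convex hull of the unembeddings.

**Example 4.** Place three concepts in the plane by

$$g(c)=\big((2c_2-1)(1+c_1),\ (2c_3-1)(2-c_1)\big).$$

The eight tokens are the vertices of an octagon, so each can be singled out. With a linear unembedding, the token singled out by $f$ is determined by the signs of $f^Tu_1,f^Tu_2,f^Tu_3$. At most six sign patterns occur in the plane.

In this example the first concept changes only the lengths of the other two steering vectors. The deformed cubes of Joswig and Ziegler [JZ00] do the same in high dimension. Appendix C gives a short version of their construction and shows that it attains $\theta_{\rm all}$. It also gives the following description.

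**Proposition 5** (Concepts without directions). *Let $p$ be uniform and $(\theta_{\rm all}+\gamma)m\le r<m$. The model with $\mathcal E\le e^{-\alpha m}$ can be chosen so that $r$ concepts are linear in the unembedding space, with orthogonal directions, while the unembedding steering vectors of each other concept sum to zero.*

Averaging over counterfactual token pairs would find no trace of those $m-r$ concepts, although the model predicts them almost perfectly.

**Remark 6.** For i.i.d. concepts, the saving does not require weights that grow with $m$. Split the concepts into blocks of a large fixed size $b$ and concatenate copies of the model for one block. The coordinates are then bounded independently of $m$, and the excess loss per concept is at most $e^{-\alpha b}$.

### 3.2 Lower bound from counting faces

Consider the $m$ logit differences between a token and its neighbors, measured relative to $\ln p$. As the context varies, they range over an affine space of dimension at most $r$. In a perfect prediction they vanish on the unknown concepts and are large on the revealed ones. McMullen's Upper Bound Theorem [McM70] limits how many such patterns one space can contain.

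Small loss does not give exact zeros, and approximate patterns can be much more numerous than exact ones. We therefore need a robust count. Say that $y\in\mathbb R^n$ *$\varepsilon$-matches* a word $\sigma\in\{-1,0,1\}^n$ if, for all but at most $\varepsilon n$ indices,

$$|y_i|\le\varepsilon\ \text{ when }\sigma_i=0,\qquad \sigma_iy_i\ge1\ \text{ when }\sigma_i\ne0 .$$

For a law $\nu=(\nu_-,\nu_0,\nu_+)$ on $\{-1,0,1\}$ with $0<\nu_0<1$, put

$$\theta(\nu)=\mathsf H(\nu_0+\nu_+,\ \nu_0+\nu_-).$$

**Theorem 7** (Robust upper bound theorem). *For each such $\nu$ and each $\gamma>0$ there is $\varepsilon>0$ with the following property. For all large $n$ and every affine subspace $W\subseteq\mathbb R^n$ of dimension at most $(\theta(\nu)-\gamma)n$,*

$$\Pr_{\sigma\sim\nu^n}\big[\text{some }y\in W\ \varepsilon\text{-matches }\sigma\big]\le e^{-\varepsilon n}.$$

Appendix A proves this. The constant $\theta(\nu)$ is optimal, because spaces of polynomials attain it (Lemma 12).

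A second difficulty remains. A loss of $o(m)$ still allows the logits to oscillate wildly between neighboring tokens. In Appendix B we average the logits over small subcubes and differentiate a partition function in the amount of averaging. This produces many subcubes at which the averaged differences do $\varepsilon$-match the mask. Theorem 7 says that there are too few of them.

## 4 Linear representations

In this section the concepts are independent, with $\Pr[C_i=1]=\rho\in(0,1)$. This is the natural case for linearity: a linear unembedding with pairwise nonparallel directions can only output product distributions (Lemma 14). The proofs are in Appendix D.

### 4.1 Linearity in the unembedding space

**Theorem 8** (Price of linearity). *The class of models in which every concept is linear in the unembedding space has threshold*

$$\theta_{\rm lin}=\theta_{\rm all}+\frac{2(1-q)^2}{1+q}\,\rho(1-\rho).$$

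This is again a harmonic mean, now of the probabilities that a context permits $C_i=1$ and that it permits $C_i=0$. With fixed directions, the embedding has to produce the correct sign for every revealed concept. In a deformed cube the directions change with the token, and only the mask has to be paid for.

The surcharge is proportional to the variance of a concept. It is small for rare concepts, in line with the association between sparsity and superposition [Elh+22]. For balanced concepts and informative contexts it is almost the whole cost.

### 4.2 Linearity in both spaces

**Theorem 9** (No compression). *There is $\alpha=\alpha(q,\rho)>0$ such that every model of dimension $r\le m$ in which all concepts are linear in both spaces has*

$$\mathcal E\ge\alpha\,(m-r)^2/m.$$

*In dimension $m$, matched models make $\mathcal E$ arbitrarily small. Hence models that are linear in both spaces have threshold $1$, and so do matched models.*

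Both lower bounds also apply to a subset of the concepts, however the others are encoded.

**Corollary 10** (Accuracy forces nonlinearity). *In any sequence of models with $\mathcal E=o(m)$, at most $r/\theta_{\rm lin}+o(m)$ concepts are linear in the unembedding space, and at most $r+o(m)$ are linear in both spaces.*

Suppose such a model has the optimal dimension $(\theta_{\rm all}+o(1))m$. For $q=\rho=\frac12$, asymptotically at least one ninth of its concepts are nonlinear. For $q=0.01$ and $\rho=\frac12$, at least $96\%$ are.

**Remark 11.** These results concern the exact notion in Definition 1, and high cosine similarity cannot replace it. Appending $R\sum_ic_i$ to $g$ and $0$ to $f$ changes no prediction, yet all cosines between unembedding steering vectors tend to one as $R\to\infty$. What Theorem 8 says about an accurate model below $\theta_{\rm lin}$ is that its nonlinear part is needed. Substituting any linear unembedding of the same dimension costs order $m$, even if $f$ is refitted.

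## 5 Literature review

**Linear representations.** The model and Definition 1 are from [Jia+24], which adapts [PCV24]. Garg, Kleinberg and Peng [GKP26] show that storing $k$-sparse features linearly and reading them linearly takes dimension $k^2$ up to logarithmic factors, whereas nonlinear decoding takes $O(k\log(m/k))$. Vompa [Vom26] gives per-input guarantees. Both works keep the encoder linear and measure reconstruction error. Uselis, Dittadi and Oh [UDO26] show that linear probes need $m$ dimensions to classify every combination of $m$ concepts. Our comparison is between linear and arbitrary encodings under the prediction loss, with exact constants. Storage in magnitudes, as in Proposition 5, has been observed in recurrent networks [CPMG24].

**The softmax bottleneck.** The rank limitation of a softmax output was identified in [YDSC18]. Later work relates the dimension to the number of active labels or likely tokens [GVL24, BJ26, ZLL26]. Here a typical context has about $2^{qm}$ possible tokens, so bounds proportional to the support size are exponential in $m$. Theorem 3 uses the subcube structure to get the exact linear rate, and its lower bound assumes nothing about norms or precision.

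**Polytopes and sign patterns.** Our constructions are classical: the deformed cube of [JZ00], in the form given by Sanyal and Ziegler [SZ10], and the moment curve. For $\rho=\frac12$, the value $\theta_{\rm lin}=(1+q)/2$ is the threshold of Donoho and Tanner [DT10] for exact faces of a randomly projected cube, which is closely related to Cover's count [Cov65]. Theorem 8 extends it to biased concepts and approximate prediction, for every choice of directions.

Extending the Upper Bound Theorem to exact patterns with both signs is the subject of the Eckhoff–Linhart–Welzl conjecture. Wagner proved its vertex case up to a constant factor [Wag06]; see also [SW25]. Theorem 7 gives a threshold rather than an exact count, but it allows approximate zeros and a linear number of errors.

Three ideas in our proofs are borrowed. The exchange inequalities follow Pajor's proof of the Sauer–Shelah lemma [Paj85]. Discarding a few coordinates to obtain an interior point is in the spirit of [ST89]. Differentiating in a smoothing parameter is a standard semigroup device [Gro75].

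## 6 Conclusion

The latent conditional model has three different dimension thresholds, according to whether representations are arbitrary, linear in the unembedding space, or linear in both spaces. Between the first two, low cross-entropy is attainable and rules out linearity. Linearity observed in that range would have to come from the training procedure, at a cost in loss.

The results are asymptotic and concern what can be represented. We have not shown that gradient descent finds deformed cubes. The threshold for linearity in the embedding space alone remains open, as does the exact threshold when only a prescribed fraction of the concepts must be linear.

## A Counting approximate faces: Proof of Theorem 7

Write $\binom n{\le xn}$ for the number of subsets of $[n]$ of size at most $xn$. For $x\le\frac12$, its logarithm is at most $n$ times the binary entropy of $x$, which tends to $0$ with $x$.

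For $\sigma\in\{-1,0,1\}^n$, let $\deg\sigma$ be the least degree of a nonzero real polynomial $P$ with $\operatorname{sign}P(i)=\sigma_i$ for all $i\in[n]$.

**Lemma 12.** *Let $\sigma\sim\nu^n$ and $\gamma>0$. For large $n$, $\Pr[|\deg\sigma-\theta(\nu)n|\ge\gamma n]\le e^{-\gamma^2n/5}$.*

*Proof.* Let $i<j$ be consecutive nonzero positions. Between them $P$ has $j-i-1$ prescribed roots. The number of its roots there, with multiplicity, is even exactly when $\sigma_i\sigma_j=1$. So a further root is forced exactly when $\sigma_i\sigma_j=(-1)^{j-i}$. Conversely, simple roots at the zeros of $\sigma$, and at $i+\frac12$ for each such pair, realize $\sigma$ up to a global sign. Hence $\deg\sigma$ is the number of zeros plus the number of such pairs.

A given pair $i<j$ is counted with probability

$$\tfrac12\nu_0^{\,j-i-1}\big[(1-\nu_0)^2+(-1)^{j-i}(\nu_+-\nu_-)^2\big].$$

Summing the geometric series gives

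$$\mathbb E\deg\sigma=n\left[\frac{1+\nu_0}2-\frac{(\nu_+-\nu_-)^2}{2(1+\nu_0)}\right]+O(1)=\theta(\nu)n+O(1).$$

Changing one letter changes $\deg\sigma$ by at most $3$, so McDiarmid's inequality finishes the proof. ∎

Call $Z\subseteq[n]$ a *simplicial face* of a linear subspace $L\subseteq\mathbb R^n$ if $L$ projects onto $\mathbb R^Z$ and some vector of $L$ is zero on $Z$ and positive elsewhere.

We use the Upper Bound Theorem [McM70] in the following form. An $s$-dimensional polytope with at most $n$ vertices has, in each dimension, at most as many faces as the cyclic polytope $\operatorname{conv}\{(i,i^2,\dots,i^s):i\in[n]\}$.

**Lemma 13.** *Let $2\le s\le n-2$ and $\dim L\le s+1$. If $\sigma\in\{0,1\}^n$ has i.i.d. letters, its zero set is a simplicial face of $L$ with probability at most $\Pr[\deg\sigma\le s]$.*

*Proof.* Write $L=\{(x^Tv_i)_i:x\in\mathbb R^{s+1}\}$. We may assume that a simplicial face $Z$ exists. Then $L$ contains a positive vector: add to the witness for $Z$ a small multiple of a vector of $L$ equal to $1$ on $Z$.

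The vectors $v_i$ indexed by a simplicial face are linearly independent, so their orthogonal complement varies continuously with them. All simplicial faces, and the existence of a positive vector, therefore survive a small perturbation of the $v_i$. After perturbing and rescaling by positive numbers, the $v_i$ are in general position in an affine hyperplane that misses the origin.

A simplicial face of size $k\ge1$ has $k\le s+1<n$, and is the vertex set of a proper $(k-1)$-face of their convex hull. The proper $(k-1)$-faces of the cyclic polytope correspond to the words in $\{0,1\}^n$ with $k$ zeros and degree at most $s$. So $L$ has at most that many simplicial faces of size $k$, and this also holds for $k=0$. The probability of a word depends only on $k$, so the claim follows by summation. ∎

*Proof of Theorem 7.* Write $\theta=\theta(\nu)$, and assume $\gamma<\theta$. Negating $W$ if necessary, assume $\nu_+\ge\nu_-$.

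**Step 1: Removing the exceptions.** Put $I_0=[-\varepsilon_0,\varepsilon_0]$, $I_+=[1,\infty)$ and $I_-=(-\infty,-1]$. It suffices to find $\varepsilon_0,\beta>0$, depending only on $\nu$ and $\gamma$, such that for large $n$

$$\Pr\Big[W\cap\prod_iI_{\sigma_i}\ne\emptyset\Big]\le2e^{-\beta n}.\tag{A.1}$$

Indeed, take these constants for $\gamma/2$, and let $\varepsilon\le\min(\varepsilon_0,\gamma/2)$. Then (A.1) applies to each projection of $W$ that deletes at most $\varepsilon n$ coordinates. A union bound gives $2\binom n{\le\varepsilon n}e^{-\beta n/2}$, which is at most $e^{-\varepsilon n}$ for small $\varepsilon$.

**Step 2: Exchanging letters.** Add two letters $*$ and $\forall$, with $I_*=\mathbb R$. Call a word *realized* if $W$ meets its box for every way of replacing each $\forall$ by $0$ or $+$. Fix all letters but one, and let $[x]$ indicate that the word is realized when that letter is $x$. Then

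$$[x]\le[*],\qquad [-]+[+]\le[0]+[*],\qquad [0]+[+]\le[\forall]+[*].$$

The second inequality uses the convexity of $W$. For independent letters, the probability of being realized is affine in the law of each letter. Changing one position at a time, it therefore cannot decrease if we move equal mass from each letter on the left of an inequality to each letter on its right.

Let $0<\delta<\min(\nu_0,\nu_+/2)$ and $t=\max(\nu_--2\delta,0)$. Move mass $t$ by the second inequality, move the remaining mass of $-$ to $*$, and move mass $\delta$ by the third. The resulting law is

$$\mu(+)=\nu_+-t-\delta\ge\delta,\quad\mu(0)=\nu_0+t-\delta,\quad\mu(\forall)=\delta,\quad\mu(*)=\nu_-+\delta .$$

Set $B=\mu(0)+\mu(\forall)$ and $A=B+\mu(+)$, so that $0<B<A$. As $\delta\to0$ we have $A\to\nu_0+\nu_+$ and $B\to\nu_0+\nu_-$. Fix $\delta$ with $\mathsf H(A,B)\ge\theta-\gamma/2$, and set $\varepsilon_0=\delta/10$. It remains to bound the probability that a word with law $\mu^n$ is realized.

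**Step 3: Making the zeros exact.** Let $S$ be the positions of $+$, let $Z$ be those of $0$ or $\forall$, and let $T\subseteq Z$ be those of $\forall$. Given $(S,Z)$, each element of $Z$ lies in $T$ independently with probability $\delta/B\ge\delta$. Call $(S,Z)$ *rich* if the conditional probability of being realized is at least $e^{-\beta n}$. Pairs that are not rich contribute at most $e^{-\beta n}$.

Fix a rich pair. Let $\tau$ be the law of $T$ conditioned on realization, and put

$$E=\{i\in Z:\tau(i\in T)<\delta/2\},\qquad Z'=Z\setminus E.$$

The divergence of $\tau$ from the product law is at most $\beta n$. It is also at least the sum of the divergences of the marginals. Pinsker's inequality then gives $|E|\le2\beta n/\delta^2$.

Consider the nonempty convex set

$$Y=\{(y_i-2\varepsilon_0)_{i\in Z'}:\ y\in W,\ y_j\ge1\text{ for all }j\in S\}.$$

Let $z=z^+-z^-\in\mathbb R^{Z'}$ be nonzero. Averaging over $\tau$ gives a realized word with $\sum_{i\in T\cap Z'}z_i^-\ge\frac\delta2\|z^-\|_1$. Replace its letters $\forall$ by $+$ at positions of $Z'$ where $z_i<0$, and by $0$ elsewhere. A point of $W$ in the resulting box gives $x\in Y$ with

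$$z^Tx\le-\varepsilon_0\|z^+\|_1+3\varepsilon_0\|z^-\|_1-(1-2\varepsilon_0)\tfrac\delta2\|z^-\|_1\le-\varepsilon_0\|z\|_1<0 .$$

So $Y$ lies in no closed halfspace whose boundary passes through the origin. By separation, $0$ is an interior point of $Y$.

For $N\subseteq[n]$, let $L_N$ be the linear span of the projection of $W-2\varepsilon_0\mathbf 1$ to $\mathbb R^N$. We have shown that a rich pair satisfies, for some $E$ of size at most $2\beta n/\delta^2$, the event

$$\mathcal A_E:\qquad Z\setminus E\text{ is a simplicial face of }L_N,\quad\text{where }N=(S\cup Z)\setminus E .$$

**Step 4: Counting.** Fix any $E$ with $|E|\le\gamma n/8$, and let $s=\lfloor(\theta-\gamma)n\rfloor$. Then $\dim L_N\le s+1$. Given $N$, its elements lie in $Z$ independently with probability $B/A$. Outside an exponentially unlikely event, $|N|\ge A(1-\gamma/4)n$, and so

$$|N|\,\mathsf H(1,B/A)\ge(1-\gamma/4)(\theta-\gamma/2)n\ge s+\gamma n/4 .$$

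Lemmas 12 and 13 give $\Pr[\mathcal A_E]\le e^{-\beta_1n}$ for large $n$, with $\beta_1>0$ independent of $E$ and $\beta$. Choose $\beta$ so small that $2\beta/\delta^2\le\gamma/8$ and $\binom n{\le2\beta n/\delta^2}e^{-\beta_1n}\le e^{-\beta n}$. Rich pairs then have probability at most $e^{-\beta n}$, which proves (A.1). ∎

## B From loss to faces: The lower bound in Theorem 3

Let $r\le(\theta_{\rm all}-\gamma)m$. For $K\subseteq[m]$, let $\sigma^K$ be $0$ on $K$ and $1$ elsewhere. The letters of $\sigma^{K(D)}$ are i.i.d. with law $\nu=(0,q,1-q)$, and $\theta(\nu)=\theta_{\rm all}$. Take $\varepsilon$ from Theorem 7. Let $\delta\in(0,1)$ be a small constant, chosen at the end. Call $d$ *accurate* if $\eta(d)\le\delta^2m$.

**Averaged logits.** For a context $d$ and a subcube $Q\in\mathcal D$, define

$$h(c)=\ln\frac{\hat p(c\mid d)\,p(d)}{p(c)},\qquad h(Q)=\mathbb E_p[h(C)\mid C\in Q].$$

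In particular $h(d)=-\eta(d)$. Put $y_i(d,Q)=h(Q)-h(Q^{\oplus i})$ if $Q_i\ne\diamond$, and $y_i(d,Q)=0$ otherwise.

Up to a term independent of $c$, we have $h(c)=f(d)^Tg(c)-\ln p(c)$. Hence $y(d,Q)$ lies in an affine subspace $W_Q\subseteq\mathbb R^m$ of dimension at most $r$ that **does not depend on $d$**. Note also that regularity gives $\kappa^{-1}\le p(Q^{\oplus i})/p(Q)\le\kappa$.

**A partition function.** Fix an accurate $d$ and write $K=K(d)$. In the sums below, $Q$ ranges over subcubes with $K(Q)\subseteq K$. Let $a(Q)=|K(Q)|$ and $b(Q)=\#\{i\notin K:Q_i\ne d_i\}$. For $t,s\in[0,1]$, set

$$w_{t,s}(Q)=t^{a(Q)}(1-t)^{|K|-a(Q)}s^{b(Q)}\frac{p(Q)}{p(d)},\qquad\Phi(t,s)=\sum_Qw_{t,s}(Q)\,e^{h(Q)/2}.$$

For each $U\subseteq K$, the subcubes with $K(Q)=U$ partition $\mathcal C$, and those with $b(Q)=0$ partition $d$. The numbers $t^{|U|}(1-t)^{|K|-|U|}$ sum to one. Jensen's inequality gives the first two bounds below, and regularity gives the third:

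$$\Phi(t,s)\ge e^{-\eta(d)/2},\qquad\sum_Qw_{t,1}(Q)e^{h(Q)}\le1,\qquad\sum_Qw_{t,s^2}(Q)\le(1+\kappa s^2)^m.\tag{B.1}$$

Since $w_{t,s}^2=w_{t,1}w_{t,s^2}$, Cauchy–Schwarz shows that every set $G$ of these subcubes satisfies

$$\Big(\sum_{Q\in G}w_{t,s}(Q)e^{h(Q)/2}\Big)^2\le\sum_{Q\in G}w_{t,s^2}(Q).\tag{B.2}$$

Thus $\Phi(0,\delta)\le e^{\kappa\delta^2m/2}$, while $\Phi(\delta,0)\ge e^{-\delta^2m/2}$. By the mean value theorem there are $t,s>0$ with $t+s=\delta$ and

$$\partial_s\ln\Phi-\partial_t\ln\Phi\le\kappa\delta m.\tag{B.3}$$

Fix this point, and let $\mu(Q)=w_{t,s}(Q)e^{h(Q)/2}/\Phi(t,s)$.

**The two derivatives.** Pair each subcube that disagrees with $d$ at $i\notin K$ with its flip at $i$. This gives

$$\partial_s\ln\Phi=\frac{\mathbb E_\mu b}{s}=\mathbb E_\mu\sum_{i\notin K:\ Q_i=d_i}\frac{p(Q^{\oplus i})}{p(Q)}\,e^{-y_i/2}.\tag{B.4}$$

For $i\in K$ with $Q_i\ne\diamond$, let $Q'=Q_{(i\to\diamond)}$ and

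$$x_i=\frac{h(Q)-h(Q')}2=\frac{p(Q^{\oplus i})}{2p(Q')}\,y_i,\qquad\text{so that}\quad|x_i|\ge\frac{|y_i|}{2(1+\kappa)}.$$

Writing $w=w_{t,s}$, we have $w(Q')/t=(w(Q)+w(Q^{\oplus i}))/(1-t)$. Therefore

$$-\partial_t\Phi=\frac1{1-t}\sum_{i\in K}\ \sum_{Q:\,Q_i\ne\diamond}w(Q)\big(e^{h(Q)/2}-e^{h(Q')/2}\big).$$

The terms $w(Q)e^{h(Q')/2}x_i$ sum to zero over the two halves of each $Q'$. Subtracting them yields

$$-\partial_t\ln\Phi=\frac1{1-t}\,\mathbb E_\mu\sum_{i\in K:\ Q_i\ne\diamond}\psi(x_i),\qquad\psi(x)=1-(1+x)e^{-x}.\tag{B.5}$$

Since $\psi(0)=0$ and $\psi'(x)=xe^{-x}$, the function $\psi$ is nonnegative, and it is bounded away from zero outside any neighborhood of $0$. Both (B.4) and (B.5) are nonnegative, so (B.3) bounds each of them by $\kappa\delta m$.

**Many matching subcubes.** Define

$$X(Q)=a(Q)+b(Q)+\#\{i\in K:|y_i|>\varepsilon\}+\#\{i\notin K:Q_i=d_i,\ y_i<1\}.$$

Equation (B.4) bounds the means of the second and fourth terms, and (B.5) bounds the mean of the third. For the first term,

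$$0\ge\partial_t\ln\Phi=\frac{\mathbb E_\mu a-t|K|}{t(1-t)},$$

so $\mathbb E_\mu a\le\delta m$. Altogether $\mathbb E_\mu X\le M\delta m$, where $M$ depends only on $\varepsilon$ and $\kappa$.

Put $\zeta=2M\delta$ and $G_d=\{Q:X(Q)\le\zeta m\}$. Markov's inequality gives $\mu(G_d)\ge\frac12$. Now use (B.2), the first bound in (B.1), and $w_{t,s^2}(Q)\le p(Q)/p(d)$:

$$\sum_{Q\in G_d}p(Q)\ge\tfrac14e^{-\delta^2m}\,p(d).\tag{B.6}$$

Take $\delta$ small enough that $\zeta\le\varepsilon$. Then $y(d,Q)\in W_Q$ $\varepsilon$-matches $\sigma^K$ for every $Q\in G_d$.

**Double counting.** Let $\omega(K)=q^{|K|}(1-q)^{m-|K|}$, so that $\Pr[D=d]=\omega(K(d))\,p(d)$. Multiply (B.6) by $\omega(K(d))$, sum over accurate $d$, and exchange the sums. We use three facts.

- For fixed $Q$, the masks $K$ that occur have total weight at most $e^{-\varepsilon m}$, by Theorem 7 applied to $W_Q$.
- For fixed $Q$ and $K$, at most $\binom m{\le\zeta m}$ contexts occur, because $b(Q)\le\zeta m$.
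- The sum of $p(Q)$ over all subcubes with $a(Q)\le\zeta m$ equals $\binom m{\le\zeta m}$.

Hence

$$\Pr[\eta(D)\le\delta^2m]\le4e^{\delta^2m}\binom m{\le\zeta m}^2e^{-\varepsilon m}.$$

For small $\delta$ and large $m$ this is at most $e^{-\varepsilon m/2}$. In particular $\mathcal E\ge\delta^2m/2$. ∎

## C Deformed cubes: The upper bound in Theorem 3

We follow [JZ00, SZ10]. Let $2\le k<m$ and $n=m-k$. Call $d$ *good* if $\deg\sigma^{K(d)}\le k-2$. We construct $g_0:\mathcal C\to\mathbb R^k$ such that every good $d$ is the set of maximizers of a linear functional of $g_0$.

Define $B\in\mathbb R^{m\times n}$ by $B_{j+1+l,\,j}=(-1)^l\binom{k-1}l$ for $0\le l<k$, with all other entries zero. It has rank $n$, and $B_{ij}=0$ for $i\le j$. The map $B^T$ takes finite differences of order $k-1$, so it annihilates the value vectors of polynomials of degree at most $k-2$.

Let $d$ be good and $K=K(d)$, so that $|K|\le k-2$. Some such value vector is zero on $K$ and positive elsewhere. Moreover, $B^T$ maps the vectors that vanish on $K$ onto $\mathbb R^n$: from any preimage, subtract a polynomial that interpolates it on $K$.

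Put $s_i=2d_i-1$ off $K$ and $s_i=0$ on $K$. The kernel of a surjection varies continuously under perturbation. So for small $\tau>0$ there is $a\in\mathbb R^m$, zero on $K$ and positive elsewhere, with

$$(B^Ta)_j=\tau s_ja_j\qquad(j\le n).\tag{C.1}$$

Fix one $\tau$ that works for all the finitely many good contexts. Define recursively

$$w_i(c)=b_i+\tau^{-1}\sum_{j\le n}B_{ij}x_j(c),\qquad x_i(c)=(2c_i-1)w_i(c),$$

choosing each constant $b_i$ so that $w_i>0$ on $\mathcal C$. Let $g_0=(x_{n+1},\dots,x_m)$. The function

$$\sum_ia_i\big(s_ix_i(c)-w_i(c)\big)=-2\sum_{i\notin K}a_iw_i(c)\,\mathbf 1[c_i\ne d_i]$$

is zero on $d$ and negative elsewhere. By (C.1), the coefficients of $x_1,\dots,x_n$ on the left cancel. The function therefore equals $f_0(d)^Tg_0(c)$ plus a constant, where $f_0(d)=(a_is_i)_{i>n}$.

Now let $r\ge(\theta_{\rm all}+\gamma)m$. Take $k=\min(r,m)-1$ and $g=(g_0,\ln p)$, padded with zeros if needed. For good $d$, set $f(d)=(Rf_0(d),1)$. Then $\eta(d)\to0$ as $R\to\infty$.

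For the other contexts, set $f(d)=(0,1)$, so that $\eta(d)=-\ln p(d)$. Given the mask, the mean of this quantity is the entropy of the revealed concepts, which is at most $m\ln2$. Goodness depends only on the mask, so

$$\lim_{R\to\infty}\mathcal E\le m\ln2\cdot\Pr\big[\deg\sigma^{K(D)}>k-2\big].$$

This is exponentially small by Lemma 12, which completes the proof of Theorem 3. ∎

*Proof of Proposition 5.* For uniform $p$ the coordinate $\ln p$ is unnecessary, so take $k=r$ and $g=g_0$. Every $w_i$ depends only on $c_1,\dots,c_n$. For $i>n$, the steering vector of concept $i$ is therefore $2w_i(c)$ times a standard basis vector. For $j\le n$, flipping all of $c_{n+1},\dots,c_m$ negates the steering vector of concept $j$, so these vectors sum to zero. ∎

## D Linearity: Proofs for Section 4

Implied constants in this appendix depend only on $q$ and $\rho$. Let $\lambda=\ln\frac\rho{1-\rho}$. Let $\sigma_i(d)$ be $-1,0,1$ when $d_i$ is $0,\diamond,1$ respectively. The letters of $\sigma(D)$ are i.i.d. with law $\nu=((1-q)(1-\rho),\,q,\,(1-q)\rho)$, and direct substitution gives $\theta(\nu)=\theta_{\rm lin}$.

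**Lemma 14.** *Let $\phi:\{0,1\}^J\to\mathbb R^r$ have all its differences in direction $i$ in $\mathbb Ru_i$, for unit vectors $u_i$. If $u_i$ and $u_j$ are not parallel, the difference in direction $i$ does not depend on coordinate $j$.*

*Proof.* The mixed second difference lies in $\mathbb Ru_i\cap\mathbb Ru_j=\{0\}$. ∎

**Lemma 15.** *Suppose every concept is linear in the unembedding space. There is $I\subseteq[m]$ with $m-|I|=O(\mathcal E)$ such that each $i\in I$ has a constant steering vector $\Delta_i$. Put $y_i(d)=f(d)^T\Delta_i-\lambda$ and*

$$\ell_i(d)=\begin{cases}\min(y_i(d)^2,|y_i(d)|)&\text{if }d_i=\diamond,\\ \mathbf 1[\sigma_i(d)y_i(d)<1]&\text{otherwise.}\end{cases}$$

*Then $\sum_{i\in I}\mathbb E\,\ell_i(D)=O(\mathcal E)$.*

*Proof.* Let $I$ consist of the $i$ for which $u_i$ is parallel to no other $u_j$. Their steering vectors are constant by Lemma 14.

Let $T(d)=\{i\notin K(d):\sigma_i(d)f(d)^Tu_i\le0\}$. Starting from any token of $d$, flipping a subset of $T(d)$ does not lower the logit. So $\hat p(\cdot\mid d)$ gives the subcube $d$ mass at most $2^{-|T(d)|}$, and $\eta(d)\ge|T(d)|\ln2$.

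The complement of $I$ contains at least $(m-|I|)/3$ disjoint pairs with $u_i=\pm u_j$. For each pair, with probability at least $2\rho(1-\rho)(1-q)^2$, both concepts are revealed and $\sigma_iu_i=-\sigma_ju_j$. One of the two then lies in $T(D)$. This proves $m-|I|=O(\mathcal E)$.

Under $\hat p(\cdot\mid d)$, the concepts in $I$ are independent with log-odds $\lambda+y_i$. So $\eta(d)$ is at least the sum of their marginal divergences. For a hidden concept, the divergence is $\ln(1-\rho+\rho e^{y_i})-\rho y_i$. This is convex with a nondegenerate minimum of $0$ at $y_i=0$, so it is at least a positive constant times $\ell_i$. For a revealed concept, the divergence is $\ln(1+e^{-\sigma_i(\lambda+y_i)})$, which obeys the same bound. ∎

### Proof of Theorem 8

**Upper bound.** Let $g(c)=\sum_ic_i(1,i,\dots,i^{r-1})$. If $\deg\sigma(d)<r$, take a polynomial $P$ of degree less than $r$ with signs $\sigma(d)$, and let $f(d)$ be the coefficient vector of $\lambda+RP$. Then $\eta(d)\to0$ as $R\to\infty$. For the other contexts take $P=0$, which gives $\eta(d)=-\ln p(d)=O(m)$. When $r\ge(\theta_{\rm lin}+\gamma)m$, these contexts have exponentially small probability by Lemma 12.

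**Lower bound.** Let $r\le(\theta_{\rm lin}-\gamma)m$, and take $I$ from Lemma 15. If $|I|<(1-\gamma/2)m$, that lemma already gives $\mathcal E=\Omega(\gamma m)$.

Otherwise $r\le(\theta_{\rm lin}-\gamma/2)|I|$. The vectors $(y_i(d))_{i\in I}$ lie in one affine space of dimension at most $r$. Take $\varepsilon\le1$ from Theorem 7. With probability at least $\frac12$, the vector $y(D)$ fails to $\varepsilon$-match $\sigma(D)$ on $I$. In that event more than $\varepsilon|I|$ indices have $\ell_i\ge\varepsilon^2$. Lemma 15 gives $\mathcal E=\Omega(\varepsilon^3m)$. ∎

### Proof of Theorem 9

In dimension $m$, the model $g(c)=c$, $f(d)=\lambda\mathbf 1+R\sigma(d)$ is matched, and $\mathcal E\to0$ as $R\to\infty$.

For the lower bound, put $\xi=\sqrt{\mathcal E/m}$. We show that $r\ge(1-O(\xi))m$, and may assume that $\xi$ is below a small constant. Let $J=\{i\in I:\mathbb E\ell_i(D)\le\xi\}$. By Lemma 15, $|J|\ge(1-O(\xi))m$. For $i\in J$,

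$$\mathbb E\big[|y_i(D)|\mathbf 1_{D_i=\diamond}\big]=O(\sqrt\xi),\qquad\Pr[D_i\ne\diamond,\ \sigma_iy_i<1]\le\xi.\tag{D.1}$$

**Interference.** For $i,j\in J$, let $x_{ji}(d)=y_j(d_{(i\to1)})-y_j(d_{(i\to0)})$. This equals $\Delta_j^Tv_i$ times a positive factor that depends only on $i$ and $d$. The coordinates of $D$ are independent, so (D.1) gives $\Pr[x_{ii}(D)<2]=O(\xi)$. In particular $\Delta_i^Tv_i>0$, and $x_{ii}$ is always positive. Define

$$N_{ji}=\frac{\Delta_j^Tv_i}{\Delta_i^Tv_i},\qquad\text{so that}\quad x_{ji}=N_{ji}x_{ii}.$$

The matrix $N$ has unit diagonal and rank at most $r$.

For $i\ne j$, put $V_{ji}=|x_{ji}(D)|\,\mathbf 1[D_j=\diamond,\ D_i\ne\diamond]$. Then

$$\mathbb EV_{ji}\ge2\big(q(1-q)-O(\xi)\big)|N_{ji}|\ge q(1-q)|N_{ji}|.\tag{D.2}$$

The triangle inequality and (D.1) give $\mathbb EV_{ji}=O(\sqrt\xi)$, so $|N_{ji}|<1$. Parallel vectors $v_i,v_j$ would give $N_{ji}N_{ij}=1$. Hence the $v_i$ with $i\in J$ are pairwise nonparallel.

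**Summing the interference.** Condition on $K=K(D)$ and on the coordinates of $D$ outside $J$. By Lemma 14, $y_j$ is then an affine function of the independent bits $D_i$, $i\in J\setminus K$, with coefficients $x_{ji}$.

For independent Bernoulli$(\rho)$ bits $b_i$, symmetrization and Khintchine's inequality give

$$\Big(\sum_iz_i^2\Big)^{1/2}=O\Big(\mathbb E\Big|z_0+\sum_iz_ib_i\Big|\Big).$$

Apply this on the event $j\in K$ and use (D.1). It yields $\mathbb E(\sum_{i\ne j}V_{ji}^2)^{1/2}=O(\sqrt\xi)$. By convexity of the norm and (D.2), $\sum_{i\ne j}N_{ji}^2=O(\xi)$ for every $j\in J$.

The standard trace bound on the rank (compare [Alo03]) now gives

$$r\ge\operatorname{rank}N\ge\frac{(\operatorname{tr}N)^2}{\|N\|_F^2}\ge\frac{|J|}{1+O(\xi)}\ge(1-O(\xi))m.\qquad∎$$

### Proof of Corollary 10

Let $S$ be the set of concepts with the stated kind of linearity, and let $\theta\in\{\theta_{\rm lin},1\}$ be the corresponding threshold. Fixing the coordinates of both the token and the context outside $S$ gives a model of dimension $r$ on $|S|$ concepts, all with that kind of linearity. By the chain rule for divergence and the independence of the concepts, $\mathcal E$ is at least the average excess loss of these restricted models.

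Suppose $|S|\ge r/\theta+\gamma m$ for a fixed $\gamma>0$ and infinitely many $m$. Then $|S|\ge\gamma m$ and $r\le(\theta-\theta\gamma)|S|$. By Theorem 8 or 9, every restricted model has excess loss at least $\alpha\gamma m$, for some $\alpha>0$ and all large such $m$. This contradicts $\mathcal E=o(m)$. ∎
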